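# Exact Data-Driven Density Steering under Gaussian Noise of Known Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of steering the state of an unknown LTI system to a prescribed normal distribution, given one finite, noisy trajectory. Robust designs such as DUST aim to keep the terminal mean in a polytope and the terminal covariance below its target. We show that the target distribution can be attained exactly. The noise is Gaussian with known positive definite covariance. The system is controllable, with $n$ states, $m$ inputs and controllability index $\nu$, and the horizon is at least $n+m+2\nu$. The model-based problem is strictly feasible, with covariance margin $\gamma$. Under these assumptions, one randomized policy steers every model in a ball of radius proportional to $\gamma$ exactly to the target. It respects path constraints on the means and has cost $O(\gamma^{-2})$. With uniformly exciting data, $O(\gamma^{-2}\log(e/\delta))$ samples certify such a policy at confidence $1-\delta$. An example shows that none of these three orders can be improved. We also prove that sub-Gaussian inputs, and hence affine feedback, cannot be exact on an open set of models, and that no policy is exact over an interval of noise scales. The constants depend on the system, and no efficient algorithm is claimed.

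## 1. Introduction

A controller acting under random disturbances cannot prescribe the final state, but it can try to prescribe its distribution. For a known linear system with Gaussian noise, covariance steering (CS) achieves this exactly [2,3]. When the system is known only through noisy data, the usual approach is to build a confidence set for the model and design a controller that is robust over it [4].

The DUST framework of Pilipovsky and Tsiotras [1] takes this approach to data-driven density steering (DD-DS). The problem posed there requires $x_N\sim\mathcal N(\mu_f,\Sigma_f)$. Its main guarantee, derived for a known noise covariance, concerns a relaxation. If two convex programs are feasible, then with high probability
$$
\mathbb E[x_N]\in\mathcal X_f,\qquad \operatorname{Cov}(x_N)\preceq\Sigma_f, \tag{1}
$$
where $\mathcal X_f$ is a polytope around $\mu_f$. That work regards robust enforcement of the terminal mean as intractable in general. It also lists the lack of a feasibility guarantee among its main limitations.

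Related designs likewise leave a terminal error. The output-feedback extension [5] does not guarantee its terminal condition under estimation errors. The open-loop design [6] bounds the violation of its constraint. The methods in [7,8] treat constant unknown parameters, the second with active learning, but constrain moments averaged over a prior. We know of no earlier design that attains the target for each model in a set with nonempty interior.

In this paper, we replace (1) by equality of distributions. Near the end of the horizon, the controller applies a probe of random amplitude, estimates the model, cancels the probe, and aims at a random point. Every amplitude leaves an estimation error. We choose the law of the aim point so that the effects of these errors cancel in the mixture over amplitudes, for all models at once.

Several ingredients are borrowed. Probing is the idea of dual control [9], and the shortest probe is due to van Waarde [10]. Exact simulation from a random amount of information about an unknown parameter is the idea of Bernoulli factories [11,12]. Inversion by a Neumann series on localized Fourier coefficients is familiar from atomic decompositions [13]. The obstruction for unknown noise scale is in the spirit of Dantzig [14].

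Section 2 states the problem, Section 3 constructs the policy, and Section 4 gives the confidence set. Section 5 contains the main theorems, and Section 6 their converses.

### Contributions

Assume a known noise covariance, a controllable system, a horizon $N\ge n+m+2\nu$, and strict model-based feasibility with margin $\gamma$. Our contributions are the following.

1. We construct one policy under which $x_N\sim\mathcal N(\mu_f,\Sigma_f)$ for every model in a ball of radius $c\gamma$. It satisfies the mean path constraints, its inputs have moments of all orders, and its cost is $O(\gamma^{-2})$.
2. We give a data-driven design that is valid at every sample size. It is feasible once $T\ge C\gamma^{-2}\log(e/\delta)$ uniformly exciting samples are available.
3. We show by example that these orders are optimal. In that example, certifying even the covariance inequality in (1) needs the same order of data.
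4. We show that exactness requires inputs with heavier than Gaussian tails, and that the noise scale must be known.

### Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\langle y\rangle=(1+|y|^2)^{1/2}$. Vertical stacking is $[a;b]$, and $M^\dagger$ is the pseudoinverse. The closed ball with center $\theta$ and radius $\varepsilon$ is $\mathcal B(\theta,\varepsilon)$. The standard normal density on $\mathbb R^n$ is $\varphi$. Constants $C$ may change from line to line.

## 2. Problem Formulation

### 2.1 Problem Statement

Consider the system
$$
x_{k+1}=Ax_k+Bu_k+\xi_k=\theta z_k+\xi_k,\qquad \theta=[B\ \ A],\quad z_k=[u_k;x_k], \tag{2}
$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The vectors $x_0\sim\mathcal N(\mu_i,\Sigma_i)$ and $\xi_k\sim\mathcal N(0,\Sigma_\xi)$ are independent, and $\Sigma_i,\Sigma_\xi\succ0$. Only $\theta$ is unknown. We identify it with a point of $\mathbb R^p$, where $p=n(n+m)$.

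A *policy* makes $u_k$ a Borel function of $x_0,\dots,x_k$ and of an independent random seed. Its cost is
$$
J_\theta=\mathbb E_\theta\sum_{k=0}^{N-1}\big((x_k-x_k^r)^\top Q_k(x_k-x_k^r)+u_k^\top R_ku_k\big),
$$
with $Q_k\succeq0$ and $R_k\succ0$. Given polyhedra $\mathcal X_k$ and $\mathcal U_k$, possibly the whole space, we call a policy *exact at* $\theta$ if
$$
x_N\sim\mathcal N(\mu_f,\Sigma_f),\qquad \mathbb E_\theta x_k\in\mathcal X_k,\quad \mathbb E_\theta u_k\in\mathcal U_k\quad(0\le k<N). \tag{3}
$$

The dataset $\mathbb D$ is an earlier trajectory of (2), of length $T$, generated by non-anticipative inputs.

**Problem 1 (Exact DD-DS).** Given $\mathbb D$ and $\delta\in(0,1)$, find a policy of finite cost that is exact at the true model with probability at least $1-\delta$ over $\mathbb D$.

The distribution in (3) is conditional on the data. No averaging over datasets or models is involved.

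### 2.2 Strict Feasibility

A *plan* for a model $\theta_0=[B_0\ \ A_0]$ is an affine law
$$
u_k=v_k+K_k(x_k-\mu_k),\qquad \mu_{k+1}=A_0\mu_k+B_0v_k,\quad \mu_0=\mu_i,\quad\mu_N=\mu_f,
$$
with $\mu_k\in\operatorname{int}\mathcal X_k$ and $v_k\in\operatorname{int}\mathcal U_k$ for $k<N$. It has *margin* $\gamma\in(0,1]$ if its terminal covariance under $\theta_0$ is at most $\Sigma_f-\gamma I$.

**Assumption 1.** The model $\theta_0$ is controllable and has a plan with margin $\gamma$. Moreover, $N\ge n+m+2\nu$, where $\nu$ is the least integer with $\operatorname{rank}[B_0\ \cdots\ A_0^{\nu-1}B_0]=n$.

**Remark 1.** Apart from strictness, the existence of a plan is necessary. Suppose a policy of finite cost is exact at $\theta_0$, and take $v_k=\mathbb Eu_k$ and $K_k=\operatorname{Cov}(u_k,x_k)\operatorname{Cov}(x_k)^{-1}$. This affine law has the same means. Its covariance recursion differs only by dropping a positive semidefinite term, so its terminal covariance is at most $\Sigma_f$.

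## 3. Randomized Policy Parameterization

### 3.1 Exact Compensation of Estimation Errors

We first isolate the sampling problem behind the construction. Below, $\omega$ is the rescaled unknown model, $g$ is a standard normal vector, and $1/|h|$ is the rescaled probe amplitude.

**Definition 1.** A function of $(\omega,h,g)$, defined for $|\omega|<2$ and $|h|\le1$, is *tame* if it is smooth and each partial derivative in $(\omega,h)$, including that of order zero, is bounded by a polynomial in $|g|$.

**Proposition 1.** Let $\tau,P,b$ be tame, with values in $\mathbb R^p$, $\mathbb R^{n\times n}$ and $\mathbb R^n$, and suppose that
$$
\|P\|\le\langle g\rangle,\qquad |b|\le\langle g\rangle^2,\qquad \|hP\|\le\tfrac12,\qquad |hb|\le\tfrac14\langle g\rangle. \tag{4}
$$
For every small enough $h_0>0$, there are a distribution on a countable set $\Lambda$, numbers $h_\lambda\in(0,h_0]$, and probability densities $f_\lambda(\cdot\mid\hat\omega)$ on $\mathbb R^n$ with the following property.

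Draw $\lambda$, a fair sign, and $g$ independently. Put $h=\pm h_\lambda$ and $\hat\omega=\omega+h\tau$, and then draw $\zeta$ from $f_\lambda(\cdot\mid\hat\omega)$. Then
$$
\zeta+h(P\zeta+b)\sim\mathcal N(0,I_n)\qquad\text{for every }|\omega|\le1. \tag{5}
$$
Moreover, $|h|\langle\zeta\rangle\le Ch_0$ almost surely, and $\mathbb E|h|^{-q}\le C_qh_0^{-q}$ for all $q\ge1$. These constants and the threshold for $h_0$ depend only on the dimensions and on the polynomial bounds for $\tau,P,b$.

*Proof.* See Appendix A. ∎

The densities depend on the functions $\tau,P,b$, but the sampler observes neither $\omega$ nor $g$.

### 3.2 Probe, Reset and Aim

Let Assumption 1 hold. We add a feedforward term to the plan:
$$
u_k=v_k+K_k(x_k-\mu_k)+d_k .
$$
Set $t_2=N-\nu$, $t_1=t_2-\nu$ and $t_0=t_1-n-m$. We take $d_k=0$ for $k<t_0$. The stacked values of $d_k$ on $[t_0,t_1)$, $[t_1,t_2)$ and $[t_2,N)$ are denoted by $d^{(1)},d^{(2)},d^{(3)}$.

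For a sequence $\bar d$ supported on $[t_0,t_1)$, define its noise-free response by $\bar x_{t_0}=0$, $\bar u_k=K_k\bar x_k+\bar d_k$ and $\bar x_{k+1}=\theta\bar z_k$. Put $\bar Z(\theta)=[\bar z_{t_0}\ \cdots\ \bar z_{t_1-1}]$.

**Lemma 1 ([10]).** There is a $\bar d$ for which $\bar Z(\theta_0)$ is invertible.

*Proof.* Choose the inputs successively. Suppose the span $\mathcal Z$ of the columns so far contains $[u;\bar x]$ for every $u$, where $\bar x$ is the current state. Then $\mathcal Z=\mathbb R^m\times\mathcal V$, where $\mathcal V$ contains all states up to $\bar x$. Since $\theta_0$ maps each column to the next state, $\theta_0\mathcal Z\subseteq\mathcal V$. Controllability gives $\mathcal V=\mathbb R^n$. Hence every step can raise the rank until it is full. ∎

Fix such a $\bar d$. Let $G_1(\theta)$ be the linear map from $d^{(2)}$ to $x_{t_2}$. If $d^{(3)}$ is chosen at time $t_2$, then
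$$
x_N=\mu_f+F(\theta)[1;x_{t_2}]+G_2(\theta)d^{(3)}+\tilde\xi,\qquad \tilde\xi\sim\mathcal N(0,\Gamma(\theta)), \tag{6}
$$
where $\tilde\xi$ is independent of everything determined at time $t_2$. The matrices $F,G_1,G_2,\Gamma$ are polynomial in $\theta$. The plan gives
$$
F(\theta_0)[1;\mu_{t_2}]=0,\qquad \Gamma(\theta_0)\preceq\Sigma_f-\gamma I .
$$

Feedback preserves reachable subspaces, so $G_1(\theta_0)$ and $G_2(\theta_0)$ have full row rank. Fix $\varepsilon_1\in(0,1]$ such that $\bar Z,G_1,G_2$ have full row rank on $\mathcal B(\theta_0,\varepsilon_1)$. Define
$$
\begin{gathered}
\rho(\theta)=-G_1(\theta)^\dagger\bar x_{t_2}(\theta),\qquad S_0=(\Sigma_f-\Gamma(\theta_0))^{1/2},\\
\tilde S(\theta)=\big(I-S_0^{-1}(\Gamma(\theta)-\Gamma(\theta_0))S_0^{-1}\big)^{1/2},\qquad S(\theta)=S_0\tilde S(\theta).
\end{gathered}
$$
Put $\varepsilon=c\gamma$, with $c\le\varepsilon_1/3$ small. Since $\|S_0^{-1}\|^2\le1/\gamma$, the matrix $S$ is defined and invertible on $\mathcal B(\theta_0,3\varepsilon)$, and $SS^\top=\Sigma_f-\Gamma$.

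We need two smooth, compactly supported maps. The first, $\mathcal E(Z,X)$, equals $XZ^{-1}$ near the compact set $\{(\bar Z(\theta),\theta\bar Z(\theta)):\theta\in\mathcal B(\theta_0,\varepsilon_1)\}$. The second, $\operatorname{sat}:\mathbb R^p\to\mathcal B(0,3)$, is the identity on $\mathcal B(0,2)$.

The policy draws $\lambda$ and $h$ as in Proposition 1 and proceeds in three phases.

1. **Probe.** Apply $d^{(1)}=\bar d/(\varepsilon h)$. Record $Z=[z_{t_0}\ \cdots\ z_{t_1-1}]$ and $X=[x_{t_0+1}\ \cdots\ x_{t_1}]$, and set
$$
\hat\omega=\operatorname{sat}\Big(\frac{\mathcal E(\varepsilon hZ,\varepsilon hX)-\theta_0}{\varepsilon}\Big),\qquad \vartheta=\theta_0+\varepsilon\hat\omega. \tag{7}
$$
2. **Reset.** Apply $d^{(2)}=\rho(\vartheta)/(\varepsilon h)$.
3. **Aim.** Draw $\zeta$ from $f_\lambda(\cdot\mid\hat\omega)$ and apply
$$
d^{(3)}=G_2(\vartheta)^\dagger\big(S(\vartheta)\zeta-F(\vartheta)[1;x_{t_2}]\big). \tag{8}
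$$

The functions $\tau,P,b$ for this application are given in Appendix B. They do not depend on the law of $\lambda$ or on $f_\lambda$, so the definition is not circular.

## 4. Uncertainty Set Synthesis

Let the columns of $\mathcal S$, $X_{1,T}$ and $\Xi_{0,T}$ be the input-state vectors, successor states and noises of the dataset. Put $\hat\theta=X_{1,T}\mathcal S^\dagger$, $V=\mathcal S\mathcal S^\top/T$ and $\sigma=\lambda_{\min}(V)$. Define
$$
\alpha^2=\|\Sigma_\xi\|\,\frac{1+\sigma}{T\sigma^2}\Big(n\log\det(I+V)+2\log\frac1\delta\Big), \tag{9}
$$
with $\alpha=\infty$ if $\sigma=0$.

**Lemma 2.** For every $\theta$ and $T$, $\mathbb P(|\hat\theta-\theta|\le\alpha)\ge1-\delta$.

*Proof.* We use [15, Theorem 1]. For predictable vectors $y_t$, conditionally standard normal scalars $w_t$, and a fixed $V_0\succ0$, put $s=\sum_t w_ty_t$ and $\bar V=V_0+\sum_ty_ty_t^\top$. Then, with probability at least $1-\delta$,
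$$
s^\top\bar V^{-1}s\le\log(\det\bar V/\det V_0)+2\log(1/\delta).
$$
Reveal the whitened noises one coordinate at a time. Use the Kronecker product of the corresponding unit vector with $z_k$ as regressor, and take $V_0=TI$. This gives
$$
\big|\Sigma_\xi^{-1/2}\Xi_{0,T}\mathcal S^\top(TI+TV)^{-1/2}\big|^2\le n\log\det(I+V)+2\log(1/\delta).
$$
When $\sigma>0$, we have $\hat\theta-\theta=\Xi_{0,T}\mathcal S^\top(TV)^{-1}$ and $\|(TI+TV)^{1/2}(TV)^{-1}\|^2=(1+\sigma)/(T\sigma^2)$. The claim follows. ∎

**Remark 2.** The finite-sample derivation of the chi-squared radius in [1, Appendix F] treats $\mathcal S^\dagger\mathcal S$ as independent of the noise. Along one trajectory the states depend on earlier noises, so we use (9) instead.

## 5. Exact DD-DS

Our main result concerns a whole ball of models.

**Theorem 1.** Let $\theta_0$ satisfy Assumption 1, and fix $\eta>0$. There are constants $c,C,C_q>0$ and a policy of the form in Section 3.2 such that, for every $\theta\in\mathcal B(\theta_0,c\gamma)$:

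- (i) the policy is exact at $\theta$, so that $x_N\sim\mathcal N(\mu_f,\Sigma_f)$;
- (ii) $|\mathbb E_\theta x_k-\mu_k|+|\mathbb E_\theta u_k-v_k|\le\eta$ for all $k<N$;
- (iii) $\mathbb E_\theta|z_k|^q\le C_q\gamma^{-q}$ for all $q\ge1$ and $k<N$, and $J_\theta\le C\gamma^{-2}$.

The constants depend on $\theta_0$, the plan, $\eta$ and the problem data. They do not depend on $\gamma$, and they depend on $\Sigma_f$ only through an upper bound on its norm.

*Proof.* See Appendix B. ∎

By (ii), the mean cost minimized in [1] can be kept arbitrarily close to that of the plan. We now pass to data.

**Theorem 2.** There is a design that maps $\mathbb D$ either to a policy or to "no certificate", with the following property. For every true model $\theta$ and every $T$, both statements below hold with probability at least $1-\delta$.

- (i) Any returned policy is exact at $\theta$ and has finite cost.
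- (ii) If $\theta$ satisfies Assumption 1 and $2\alpha<c\gamma$, a policy is returned, and $J_\theta\le C\gamma^{-2}+2$. Here $c$ and $C$ come from Theorem 1 with $\theta_0=\theta$.

In particular, if $\underline\sigma I\preceq V\preceq\bar\sigma I$ with $\underline\sigma>0$, the condition on $\alpha$ holds whenever
$$
T>\frac{4\|\Sigma_\xi\|(1+\underline\sigma)}{c^2\underline\sigma^2\gamma^2}\Big(n(n+m)\log(1+\bar\sigma)+2\log\frac1\delta\Big). \tag{10}
$$

*Proof.* Call a ball *steerable* if one policy is exact at all its points and has finite worst-case cost on it. Enumerate the steerable balls with rational center and positive rational radius. For each, fix such a policy whose worst-case cost is within one of the infimum.

Given $\mathbb D$, consider the listed balls containing $\mathcal B(\hat\theta,\alpha)$. If there are none, return no certificate. Otherwise, take the first whose assigned cost is within one of the infimum over these balls, and return its policy. This rule is measurable.

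On the event of Lemma 2, statement (i) is immediate. If also $2\alpha<c\gamma$, then $\mathcal B(\hat\theta,\alpha)$ lies in a rational ball inside $\mathcal B(\theta,c\gamma)$. By Theorem 1, this ball is steerable at cost at most $C\gamma^{-2}$, which proves (ii). Substituting the bounds on $V$ in (9) gives (10). ∎

The bounds on $V$ are what we mean by uniformly exciting data. If $A$ is Schur stable and the inputs are i.i.d. with zero mean and positive definite covariance, $V$ converges almost surely to a positive definite matrix. Such bounds then hold with probability tending to one.

For the benchmark in [1], $n=m=2$, $B=I$, $\Sigma_\xi=I/100$ and $\Sigma_f=I/36$. The gain $K_k=-A$ gives margin $4/225$. Without path constraints, Assumption 1 therefore holds for every $N\ge6$.

## 6. Fundamental Limits

### 6.1 Input Tails and Noise Scale

The next result explains why the policy is not affine and why $\Sigma_\xi$ is assumed known. Both obstructions already apply to matching the first two moments. Put $M_f=|\mu_f|^2+\operatorname{tr}\Sigma_f$.

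**Theorem 3.** Let $\Sigma_f\succ\Sigma_\xi$, as Assumption 1 implies, and fix any policy.

- (i) Suppose $\mathbb E_\theta\exp(a\sum_k|u_k|^2)<\infty$ for some model $\theta$ and some $a>0$. Then the models at which $\mathbb E|x_N|^2=M_f$ form a Lebesgue null set.
- (ii) Fix $\theta$ and let the noise covariance be $s\Sigma_\xi$. Then $\mathbb E|x_N|^2=M_f$ for at most countably many $s>0$.

*Proof.* See Appendix C. ∎

Data do not remove either obstruction. For a fixed experiment, the laws of $\mathbb D$ under different models and noise scales are mutually absolutely continuous. By Fubini's theorem, a Borel design that returns affine laws is exact with probability zero at almost every model. Likewise, a design that is not given the noise scale is exact with probability zero at almost every scale.

### 6.2 Radius, Cost and Sample Size

Consider the example
$$
A_0=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B_0=\begin{bmatrix}0\\1\end{bmatrix},\quad \Sigma_f=\begin{bmatrix}2+\gamma&0\\0&1+\gamma\end{bmatrix}. \tag{11}
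$$
Take $\Sigma_\xi=\Sigma_i=Q_k=I$, $R_k=1$, $\mu_i=\mu_f=x_k^r=0$, a fixed $N\ge7$, and no path constraints. The zero input is a plan with margin $\gamma$. Theorems 1 and 2 thus apply with constants independent of $\gamma\in(0,1]$.

**Theorem 4.** For the example (11), the following hold.

- (i) At the model $(1+\gamma)\theta_0$, whose distance from $\theta_0$ is $\sqrt2\gamma$, no policy achieves $\operatorname{Cov}(x_N)\preceq\Sigma_f$.
- (ii) Every policy that is exact on a neighborhood of $\theta_0$ has $J_{\theta_0}\ge2\gamma^{-2}$. Exactness at $\theta_0$ alone is possible at cost at most $3N+2$.
- (iii) Let the data start from zero with i.i.d. standard normal inputs, and let $\delta<1/4$. Suppose that, at every model, a design returns a policy violating $\operatorname{Cov}(x_N)\preceq\Sigma_f$ with probability at most $\delta$. If it returns a policy with probability at least $1/2$ at $\theta_0$, then
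$$
T\ge\frac1{3\gamma^2}\log\frac1{4\delta}.
$$

*Proof.* See Appendix D. ∎

## 7. Discussion and Open Problems

Exactness has a price. In the example (11), it needs no more data, in order, than the covariance inequality in (1). However, its cost stays of order $\gamma^{-2}$ however small the model ball becomes. The inputs are unbounded, and the path constraints apply only to their means, as in [1].

Two restrictions are additional to those in [1]: the horizon bound and the strictness of the plan. We also give up the convex programs of that work. The densities $f_\lambda$ are defined by a geometrically convergent series in infinitely many coefficients, and Theorem 2 is an existence statement.

Three questions remain open: the shortest horizon permitting exactness, the lightest possible input tails, and whether an exact policy can be sampled efficiently.

## 8. Conclusion

With Gaussian noise of known covariance, strict feasibility and a horizon of at least $n+m+2\nu$, finitely many exciting samples suffice to steer an unknown controllable system exactly to a normal target, with high probability. The radius, cost and sample size have the optimal worst-case order in the feasibility margin. Affine feedback cannot achieve this on any open set of models.

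## Appendix A. Proof of Proposition 1

We write the error in the output density as a divergence. We then cancel it by adding divergences to the sampling densities. These additions have zero mass, so the law of $\lambda$ does not depend on the later observation $\hat\omega$.

**Step 1: Localized Fourier expansion.** Choose a smooth $\psi\ge0$, supported in $(-1,1)^n$, whose translates $\psi_\ell=\psi(\cdot-\ell)$, $\ell\in\mathbb Z^n$, sum to one. Put
$$
\tilde\psi_\ell=\sum_{|\ell'-\ell|_\infty\le1}\psi_{\ell'},\qquad \varphi_\ell=3^{-n}\tilde\psi_\ell\,\varphi .
$$
Then $\tilde\psi_\ell=1$ on $\ell+[-1,1]^n$, its support lies in $\ell+(-2,2)^n$, and $\sum_\ell\varphi_\ell=\varphi$.

Let $\Lambda=\mathbb Z^n\times\mathbb Z^{p+n}$. For $\lambda=(\ell,j)$, define
$$
e_j(\omega,y)=e^{\mathrm i\,j^\top[\omega;y]},\qquad \phi_\lambda=\varphi\,\psi_\ell\,e_j,\qquad h_\lambda=h_0\langle j\rangle^{-1}e^{-|\ell|}.
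$$
Let $\chi(\omega)$ be smooth, equal to one for $|\omega|\le1$, and compactly supported in $|\omega|<2$. For a smooth $H(\omega,y)$, set
$$
[H]_{\ell,j}=(2\pi)^{-p-n}\iint\chi\,\tilde\psi_\ell\,\frac H\varphi\,\overline{e_j}\,d\omega\,dy .
$$
The function $\chi\tilde\psi_\ell H/\varphi$ is supported inside a cube of side $2\pi$, where it equals its Fourier series. Multiplying by $\varphi\psi_\ell$ and summing over $\ell$ gives
$$
H=\sum_\lambda[H]_\lambda\,\phi_\lambda\qquad\text{for }|\omega|\le1. \tag{A.1}
$$

**Step 2: The errors.** Fix $\lambda=(\ell,j)$ and $h=\pm h_\lambda$. For $t\in[0,1]$, let
$$
M_t=I+thP,\qquad \Psi_t(y)=M_ty+thb,\qquad b_t(y)=M_t^{-1}(Py+b).
$$
By (4), $\|M_t^{-1}\|\le2$ and $\det M_t\ge2^{-n}$. The point $y_t=\Psi_t^{-1}(y)$ satisfies
$$
y-y_t=th\,b_t(y)=th(Py_t+b). \tag{A.2}
$$
The image of a density $f$ under $\Psi_t$ is $(\Psi_{t\#}f)(y)=f(y_t)/\det M_t$. With expectations over $g$ and the sign, define the vector and matrix fields
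$$
H^0_\lambda=\mathbb E\int_0^1h\,b_t\,\Psi_{t\#}\varphi_\ell\,dt,\qquad
H^1_\lambda=\mathbb E\big[M_1\Psi_{1\#}\phi_\lambda(\hat\omega,\cdot)\big]-\phi_\lambda(\omega,\cdot)I .
$$
For $a\in\mathbb C^n$, we have, as distributions in $y$,
$$
\begin{aligned}
\mathbb E\,\Psi_{1\#}\varphi_\ell&=\varphi_\ell-\operatorname{div}H^0_\lambda,\\
\mathbb E\,\Psi_{1\#}\operatorname{div}\big(\phi_\lambda(\hat\omega,\cdot)a\big)&=\operatorname{div}\big(\phi_\lambda(\omega,\cdot)a+H^1_\lambda a\big).
\end{aligned}\tag{A.3}
$$
To check these, take a test function $f$. The first identity follows by integrating $\frac d{dt}f(\Psi_ty)=h\nabla f(\Psi_ty)^\top(Py+b)$. The second follows by integration by parts, using $\nabla(f\circ\Psi_1)=M_1^\top(\nabla f)\circ\Psi_1$.

**Step 3: Derivative estimates.** Take $h_0$ so small that $h_0e^{-|\ell|}(1+|\ell|+2\sqrt n)^2\le1/8$ for all $\ell$. We claim that every derivative $\partial$ in $(\omega,y)$ of order at most $s$ satisfies
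$$
\Big|\partial\frac{H^0_\lambda}{\varphi}\Big|+\Big|\partial\frac{H^1_\lambda}{\varphi e_j}\Big|\le C_sh_0\,e^{-|\ell|/2}\langle y\rangle^{-1}, \tag{A.4}
$$
with $C_s$ independent of $\lambda$ and $h_0$.

Put $D_t=(|y|^2-|y_t|^2)/2$ and $\Omega_t=th\,j^\top[\tau;-b_t]$. Then
$$
\begin{aligned}
\frac{H^0_\lambda}{\varphi}&=3^{-n}\,\mathbb E\int_0^1\frac{h\,b_t\,\tilde\psi_\ell(y_t)\,e^{D_t}}{\det M_t}\,dt,\\
\frac{H^1_\lambda}{\varphi e_j}&=\mathbb E\int_0^1\frac{\partial}{\partial t}\Big(\frac{M_t\,\psi_\ell(y_t)\,e^{D_t+\mathrm i\Omega_t}}{\det M_t}\Big)dt .
\end{aligned}
$$
Both integrands and their derivatives vanish unless $y_t\in\ell+[-2,2]^n$. On that set, $|h|(1+|y_t|)^2\le1/8$. Hence (4) and (A.2) give
$$
|y-y_t|\le|h||y_t|\langle g\rangle+\tfrac14\langle g\rangle\le\tfrac12\langle g\rangle,\qquad
|y_t||y-y_t|\le|h|(1+|y_t|)^2\langle g\rangle^2\le\tfrac18\langle g\rangle^2 .
$$
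It follows that
$$
D_t=y_t^\top(y-y_t)+\tfrac12|y-y_t|^2\le\tfrac14\langle g\rangle^2,\qquad \langle y\rangle\le C\langle\ell\rangle\langle g\rangle .
$$

By tameness and $\|M_t^{-1}\|\le2$, every $(\omega,y)$-derivative of $M_t$, $1/\det M_t$, $b_t$, $y_t$ and $D_t$ is bounded by a polynomial in $\langle y\rangle\langle g\rangle$. The variable $t$ enters only through $th$, so an additional $t$-derivative contributes a factor $|h|$. The $(\omega,y)$-derivatives of $\Omega_t$ and $\partial_t\Omega_t$ are bounded by $|h||j|$ times such a polynomial, and $|h||j|\le1$.

Consequently, $\langle y\rangle$ times a derivative of order at most $s$ of either integrand is at most
$$
C|h|\langle j\rangle\,(\langle\ell\rangle\langle g\rangle)^{C}\,e^{\langle g\rangle^2/4},
$$
where $C$ depends on $s$. This bound is integrable in $g$, which justifies differentiation under the expectation. Since $|h|\langle j\rangle=h_0e^{-|\ell|}$, it proves (A.4).

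Repeated integration by parts now gives
$$
\begin{aligned}
\big|[H^0_\lambda]_{\ell',j'}\big|&\le Ch_0e^{-|\ell|/2}\langle\ell'\rangle^{-1}\beta(j'),\\
\big|[H^1_\lambda]_{\ell',j'}\big|&\le Ch_0e^{-|\ell|/2}\langle\ell'\rangle^{-1}\beta(j'-j).
\end{aligned}\tag{A.5}
$$
Here $\beta$ is a strictly positive probability distribution on $\mathbb Z^{p+n}$, independent of $h_0$, with finite moments of all orders. Indeed, the bounds hold with $C_s'\langle\cdot\rangle^{-s}$ in place of $C\beta$ for every $s$. We may therefore take $\beta(j)$ proportional to $e^{-|j|}+\inf_sC_s'\langle j\rangle^{-s}$.

**Step 4: The correction coefficients.** Let $w=\sum_{r\ge1}2^{-r}\beta^{*r}$, where $*$ denotes convolution. This is a probability distribution with $\beta\le2w$ and $\beta*w\le2w$. All its moments are finite, since the $q$th moment of $\beta^{*r}$ is at most $r^q$ times that of $\beta$. Put
$$
\kappa_j=\frac{\langle j\rangle w(j)}{\sum_{j'}\langle j'\rangle w(j')} .
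$$
Consider the Banach space of families $a=(a_\lambda)$ in $\mathbb C^n$ with norm
$$
\|a\|_*=\sup_{\ell,j}\ \langle\ell\rangle|a_{\ell,j}|/w(j).
$$
Define
$$
(\mathcal Ra)_{\lambda'}=\sum_\lambda[H^1_\lambda]_{\lambda'}a_\lambda,\qquad a^0_{\lambda'}=\sum_{\lambda=(\ell,j)}\kappa_j[H^0_\lambda]_{\lambda'} .
$$
By (A.5) and the two inequalities for $w$, we have $\|\mathcal Ra\|_*\le Ch_0\|a\|_*$ and $\|a^0\|_*\le Ch_0$. For small $h_0$, the series $a=\sum_{r\ge0}(-\mathcal R)^ra^0$ converges, and
$$
a+\mathcal Ra=a^0,\qquad \|a\|_*\le Ch_0. \tag{A.6}
$$

**Step 5: The densities.** Set
$$
\tilde f_\lambda(\hat\omega,y)=\kappa_j\varphi_\ell(y)+\operatorname{Re}\operatorname{div}_y\big(\phi_\lambda(\hat\omega,y)a_\lambda\big).
$$
The second term is supported where $\varphi_\ell=3^{-n}\varphi$. Its modulus is at most $C\langle\ell\rangle\langle j\rangle|a_\lambda|\varphi\le Ch_0\kappa_j\varphi$. Thus $\tilde f_\lambda\ge0$ for small $h_0$. Its integral is $\kappa_j\int\varphi_\ell$, whatever the value of $\hat\omega$, and these integrals sum to one. We take them as the law of $\lambda$, and obtain $f_\lambda$ by normalizing $\tilde f_\lambda$.

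By (A.3), the random vector in (5) has law
$$
\sum_\lambda\mathbb E\,\Psi_{1\#}\tilde f_\lambda(\hat\omega,\cdot)=\varphi+\operatorname{Re}\operatorname{div}W,\qquad
W=\sum_\lambda\big(\phi_\lambda a_\lambda+H^1_\lambda a_\lambda-\kappa_jH^0_\lambda\big).
$$
By (A.4) and (A.6), the series for $W$ converges absolutely and locally uniformly. It may therefore be differentiated as a distribution.

For $|\omega|\le1$, expand $H^0_\lambda$ and $H^1_\lambda$ by (A.1). The double series converges absolutely by (A.5), since only finitely many $\psi_{\ell'}$ are nonzero at a given $y$. Rearranging it gives
$$
W=\sum_{\lambda'}(a+\mathcal Ra-a^0)_{\lambda'}\,\phi_{\lambda'}=0,
$$
which proves (5).

Finally, $\zeta\in\ell+[-2,2]^n$, so $|h|\langle\zeta\rangle\le Ch_0$. Also,
$$
\mathbb E|h|^{-q}=h_0^{-q}\sum_j\kappa_j\langle j\rangle^q\sum_\ell e^{q|\ell|}\int\varphi_\ell\le C_qh_0^{-q}. \qquad ∎
$$

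## Appendix B. Proof of Theorem 1

Write $\theta=\theta_0+\varepsilon\omega$ with $|\omega|<2$. Let $g$ be the standard normal vector generating $x_0,\xi_0,\dots,\xi_{t_2-1}$. A superscript $\circ$ denotes a state or input of the plan under the same $\theta$ and $g$. Up to time $t_2$, these are polynomial in $\theta$ and affine in $g$.

Tame functions are closed under sums, products, and composition with smooth maps having bounded derivatives. If a tame $f$ vanishes at $h=0$, then $f/h=\int_0^1\partial_hf(\omega,th,g)\,dt$ is tame. In Steps 1–4, all bounds are uniform in $\gamma$ and in small $c$ and $h_0$.

**Step 1: The estimate.** By superposition, $\mathcal E(\varepsilon hZ,\varepsilon hX)=\mathcal F(\theta,\varepsilon h,g)$, where
$$
\mathcal F(\theta,s,g)=\mathcal E\big(\bar Z(\theta)+sZ^\circ,\ \theta\bar Z(\theta)+sX^\circ\big).
$$
All derivatives of $\mathcal F$ in $(\theta,s)$ are polynomially bounded in $g$. Moreover, $|\partial_s\mathcal F|\le C\langle g\rangle$ and $\mathcal F(\theta,0,g)=\theta$. The argument of $\operatorname{sat}$ in (7) is therefore
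$$
\omega+h\int_0^1\partial_s\mathcal F(\theta,t\varepsilon h,g)\,dt .
$$
Hence $\hat\omega$ and $\tau=(\hat\omega-\omega)/h$ are tame, and
$$
|\tau|\le C\langle g\rangle,\qquad |h\tau|\le5. \tag{B.1}
$$
For fixed $(\omega,g)$ and small $h\neq0$, neither cutoff is active. Then $\vartheta=\theta+\Xi Z^{-1}$, with $\Xi=[\xi_{t_0}\ \cdots\ \xi_{t_1-1}]$. Letting $h\to0$ gives
$$
\tau|_{h=0}=\Xi\,\bar Z(\theta)^{-1}. \tag{B.2}
$$

**Step 2: The reset.** The function
$$
\varrho=\frac{\rho(\vartheta)-\rho(\theta)}{\varepsilon h}=\int_0^1D\rho\big(\theta+t(\vartheta-\theta)\big)[\tau]\,dt
$$
is tame and bounded by $C\langle g\rangle$. Since $\bar x_{t_2}(\theta)+G_1(\theta)\rho(\theta)=0$, we have
$$
x_{t_2}=x^\circ_{t_2}+G_1(\theta)\varrho . \tag{B.3}
$$
Thus $x_{t_2}$ is also tame and bounded by $C\langle g\rangle$.

**Step 3: The terminal law.** Put $\Pi=G_2(\theta)G_2(\vartheta)^\dagger$ and
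$$
E_1=S(\theta)^{-1}\Pi S(\vartheta)-I,\qquad E_2=S(\theta)^{-1}\big(F(\theta)-\Pi F(\vartheta)\big).
$$
Define $P=E_1/h$ and $b=E_2[1;x_{t_2}]/h$. Substituting (8) in (6) gives
$$
x_N=\mu_f+S(\theta)\big(\zeta+h(P\zeta+b)\big)+\tilde\xi . \tag{B.4}
$$

Regard $E_1$ and $E_2$ as functions of $(\omega,\hat\omega)\in\mathcal B(0,3)^2$. The matrices $\Pi-I$, $F(\theta)-\Pi F(\vartheta)$ and $\Gamma(\theta)-\Gamma(\theta_0)$ are smooth in $(\theta,\vartheta)$ and vanish at $(\theta_0,\theta_0)$. In the rescaled variables, they are therefore $O(\varepsilon)$ in every $C^s$ norm.

Now use $\varepsilon=c\gamma$, $\|S_0^{-1}\|\le\gamma^{-1/2}$ and $\|S_0\|\le\|\Sigma_f\|^{1/2}$. It follows that $\tilde S^{\pm1}-I$ and $S_0^{-1}\Pi S_0-I$ are $O(c)$ in every $C^s$ norm. The same then holds for $E_1$ and $E_2$. Both vanish when $\hat\omega=\omega$, so $P$ and $b$ are tame, and $\|E_1\|+\|E_2\|\le Cc|h\tau|$. With (B.1), this yields
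$$
\|P\|\le Cc\langle g\rangle,\quad |b|\le Cc\langle g\rangle^2,\quad \|hP\|\le Cc,\quad |hb|\le Cc\langle g\rangle .
$$

For small $c$, condition (4) holds and Proposition 1 applies. Let $|\omega|\le1$ from now on. The vector multiplying $S(\theta)$ in (B.4) is standard normal and independent of $\tilde\xi$. Hence $x_N$ is normal, with mean $\mu_f$ and covariance $SS^\top+\Gamma=\Sigma_f$.

**Step 4: The means.** The variable $1/h$ is integrable and symmetric. Therefore $\mathbb Ed^{(1)}=0$ and $\mathbb Ed^{(2)}=\mathbb E\varrho$. By (B.2), $\varrho|_{h=0}$ has mean zero, so tameness gives $\mathbb E\varrho=O(h_0)$. By (B.3), $\mathbb Ex_{t_2}=\mu_{t_2}+O(c+h_0)$.

Equation (5) and $|h|\langle\zeta\rangle\le Ch_0$ give $\mathbb E\zeta=O(h_0)$. Replacing $\vartheta$ by $\theta$ in (8) changes $d^{(3)}$ by at most
$$
C|h\tau|(\langle\zeta\rangle+\langle g\rangle)\le Ch_0\langle g\rangle^2 .
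$$
Since $F(\theta_0)[1;\mu_{t_2}]=0$, we obtain $\mathbb Ed^{(3)}=O(c+h_0)$. By linearity, all state and input means are within $C(c+h_0)$ of the plan.

**Step 5: Choice of constants.** Fix $c$ and $h_0$, independently of $\gamma$, so small that (ii) and the path constraints hold. This is possible because the plan lies in the interior of the constraint sets. Together with Step 3, this proves (i).

Finally, $|d^{(1)}|+|d^{(2)}|\le C/(\varepsilon|h|)$ and $|d^{(3)}|\le C(|h|^{-1}+\langle g\rangle)$. Each $z_k$ is an affine function of these vectors, the initial state and the noises, with bounded coefficients. The moment bounds in Proposition 1 give (iii). ∎

## Appendix C. Proof of Theorem 3

**(i)** Let $Y_k=\sum_{r\le k}|z_r|^2$, with $Y_{-1}=0$. Under the model $\theta$ in the hypothesis, each $Y_k$ has an exponential tail, because the states are linear in $x_0$, the inputs and the noises. We first extend this to every model $\theta'=\theta+\Delta$.

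On the history consisting of the seed and $x_0,\dots,x_k$, the likelihood ratio is
$$
L_k(\Delta)=\exp\sum_{r<k}\Big(\xi_r^\top\Sigma_\xi^{-1}\Delta z_r-\tfrac12(\Delta z_r)^\top\Sigma_\xi^{-1}\Delta z_r\Big),\qquad \xi_r=x_{r+1}-\theta z_r .
$$
With $D=\|\Sigma_\xi^{-1/2}\Delta\|^2$, we have $L_k(\Delta)^2\le L_k(2\Delta)e^{DY_{k-1}}$ and $\mathbb E_\theta L_k(2\Delta)=1$. The Cauchy–Schwarz inequality gives
$$
\mathbb P_{\theta'}(Y_k>t)\le\mathbb P_{\theta'}(Y_{k-1}>s)+e^{Ds/2}\,\mathbb P_\theta(Y_k>t)^{1/2}.
$$
Take $s$ to be a small multiple of $t$. Induction on $k$ shows that each $Y_k$ has an exponential tail under $\theta'$.

We may now take any model as the base point $\theta$. For complex $\Delta$ with $|\Delta|\le1$,
$$
|L_N(\Delta)|\le\exp\Big(C|\Delta|\big(Y_{N-1}+\textstyle\sum_r|\xi_r|^2\big)\Big).
$$
By dominated convergence, $\mathbb E_\theta[|x_N|^2L_N(\Delta)]$ is holomorphic near $\Delta=0$. Thus $\theta\mapsto\mathbb E_\theta|x_N|^2$ is real analytic on $\mathbb R^p$. At $\theta=0$ it equals $\operatorname{tr}\Sigma_\xi<M_f$. Its level set at $M_f$ is therefore null.

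**(ii)** Put $t=1/s$ and $R=\sum_k\xi_k^\top\Sigma_\xi^{-1}\xi_k$, and let $\mathbb E_1$ refer to $s=1$. By a change of measure, the second moment at scale $s$ equals $M_f$ exactly when
$$
\mathbb E_1\big[|x_N|^2e^{-(t-1)R/2}\big]=M_f\,\mathbb E_1\big[e^{-(t-1)R/2}\big].
$$
Suppose this holds on an uncountable set $\mathcal T\subset(0,\infty)$. Both sides are Laplace transforms of positive measures. They are finite and analytic on $(\inf\mathcal T,\infty)$, which contains an accumulation point of $\mathcal T$. Hence they agree on this interval, and the two measures coincide. The equality then holds for every $s>0$. This contradicts $\mathbb E|x_N|^2\ge s\operatorname{tr}\Sigma_\xi$ for large $s$. ∎

## Appendix D. Proof of Theorem 4

Under $\theta_t=(1+t)\theta_0$, the first coordinate of the terminal state is
$$
x_{N,1}=(1+t)^2u_{N-2}+(1+t)\xi_{N-2,2}+\xi_{N-1,1}, \tag{D.1}
$$
and the three terms are independent.

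**(i)** At $t=\gamma$, the variance of (D.1) is at least $(1+\gamma)^2+1>2+\gamma$.

**(ii)** Suppose the policy is exact at $\theta_t$ for all small $t$. Dividing characteristic functions in (D.1) shows that
$$
u_{N-2}\sim\mathcal N(0,s_t),\qquad s_t=\frac{1+\gamma-(1+t)^2}{(1+t)^4}.
$$
This input is a fixed function of the seed and the states. The data processing inequality and the chain rule for relative entropy give
$$
\operatorname{KL}\big(\mathcal N(0,s_0)\,\|\,\mathcal N(0,s_t)\big)\le\frac{t^2}2\sum_{k<N}\mathbb E_{\theta_0}|\theta_0z_k|^2\le\frac{t^2}2J_{\theta_0}.
$$
The left side is $\frac{t^2}4(2/\gamma+4)^2+o(t^2)$. Letting $t\to0$ yields $J_{\theta_0}\ge2\gamma^{-2}$.

For exactness at $\theta_0$ alone, take $u_{N-2}$ and $u_{N-1}$ to be independent $\mathcal N(0,\gamma)$ variables, and set all other inputs to zero. The cost is $3N-1+3\gamma\le3N+2$.

**(iii)** By (i), the design returns a policy with probability at most $\delta$ under $\theta_\gamma$. Under $\theta_0$, it does so with probability at least $1/2$. The relative entropy from the data law at $\theta_0$ to that at $\theta_\gamma$ is therefore at least $\frac12\log(1/\delta)-\log2$. It also equals
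$$
\frac{\gamma^2}2\sum_{k<T}\mathbb E_{\theta_0}\big(x_{k,2}^2+u_k^2\big)\le\frac{3\gamma^2T}2 .
$$
Comparing the two bounds proves the claim. ∎

## References

[1] J. Pilipovsky, P. Tsiotras, DUST: A framework for data-driven density steering, arXiv:2408.02777.

[2] Y. Chen, T. T. Georgiou, M. Pavon, Optimal steering of a linear stochastic system to a final probability distribution, Part I, IEEE Trans. Automat. Control 61 (2016).

[3] F. Liu, G. Rapakoulias, P. Tsiotras, Optimal covariance steering for discrete-time linear stochastic systems, IEEE Trans. Automat. Control 70 (2025).

[4] S. Dean, H. Mania, N. Matni, B. Recht, S. Tu, On the sample complexity of the linear quadratic regulator, Found. Comput. Math. 20 (2020).

[5] D. Moustroufis, P. Tsiotras, Data-driven covariance steering with output feedback, arXiv:2604.01547.

[6] V. Sharma, V. Katewa, Minimum-energy control for stochastic linear systems: A data-driven approach with finite-sample guarantees, arXiv:2610.27599.

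[7] J. Knaup, P. Tsiotras, Covariance steering for systems subject to unknown parameters, arXiv:2303.10293.

[8] J. Knaup, P. Tsiotras, Adaptive dual covariance steering with active parameter estimation, arXiv:2403.15590.

[9] A. A. Feldbaum, Dual control theory I, Automation and Remote Control 21 (1960).

[10] H. J. van Waarde, Beyond persistent excitation: Online experiment design for data-driven modeling and control, IEEE Control Syst. Lett. 6 (2022).

[11] M. S. Keane, G. L. O'Brien, A Bernoulli factory, ACM Trans. Model. Comput. Simul. 4 (1994).

[12] Ş. Nacu, Y. Peres, Fast simulation of new coins from old, Ann. Appl. Probab. 15 (2005).

[13] H. G. Feichtinger, K. Gröchenig, Banach spaces related to integrable group representations and their atomic decompositions I, J. Funct. Anal. 86 (1989).

[14] G. B. Dantzig, On the non-existence of tests of "Student's" hypothesis having power functions independent of σ, Ann. Math. Statist. 11 (1940).

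[15] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, Improved algorithms for linear stochastic bandits, Advances in Neural Information Processing Systems 24 (2011).
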